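# THE EXACT WORST CASE OF THE POLYTOPE SLIDING AND DEFORMATION ALGORITHM, AND A VARIANT WITH LOGARITHMICALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali, Choi and Sen proved that their polytope sliding and deformation algorithm for linear programming converges. We determine how many closest point iterations it can take. Let $\mu\in(0,1]$ be the accuracy of the closest point routine, and let $\rho>2$ be the range of the costs divided by the square root of the termination tolerance. With the test for insufficient progress switched off, the worst case over all runs allowed by the algorithm is exactly $\lceil\rho/\mu\rceil-1$ complete iterations. With exact closest points and a largest-index rule for ties, the count can be exponential in the input length on problems with two equations and five variables. If hyperplane rotation is omitted, the worst case becomes $\sqrt{1-\mu}\,\rho/\mu+O((\rho/\mu)^{2/3})$, and for $\mu=1$ it is asymptotic to $(\rho^2/2)^{1/3}$. Finally, we dilate the polytope according to the size of the dual iterates and retain an incumbent solution. The resulting algorithm finds a nearly feasible, nearly optimal solution, or proves infeasibility, within $(14\ln\rho+6)/\mu$ complete iterations, for every $\mu$ and every improving rotation rule. Work inside the closest point routine is not counted.

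**Key words:** linear programming, exterior point method, closest point problem, worst-case complexity.

## 1. Introduction.

Let a linear program be given in the standard form

$$\text{Minimize }\{cy:\ Ay=b,\ y\ge 0\},\tag{1.1}$$

where $A=[a_1,\dots,a_n]$ has $m$ rows, and let $Q$ be a bound imposed on the sum of the variables. Homogenization leads to the form of Karmarkar (1984),

$$\textbf{LP}:\quad\text{Minimize }\{C\lambda:\ G\lambda=0,\ e\lambda=1,\ \lambda\ge0\}.\tag{1.2}$$

Here $e$ is a row of ones, $C=(c_0,\dots,c_{n+1})$ with $c_0=c_{n+1}=0$, and $G$ has the columns

$$g_0=\begin{bmatrix}-b\\-Q\end{bmatrix},\qquad g_j=\begin{bmatrix}a_j\\1\end{bmatrix}\ \ (1\le j\le n),\qquad g_{n+1}=\begin{bmatrix}0\\1\end{bmatrix}.$$

The optimal value $z^*$ is the least $z$ for which $conv\{(c_j-z,g_j)\}$ contains the origin.

Sherali, Choi and Sen (1997) built two methods on this observation. Their Algorithm PSA finds a point of the polytope that is closest to the origin up to an accuracy $\mu\in(0,1]$. It then slides the polytope as far as the resulting separating hyperplane permits. Their overall Algorithm PSDA also rotates this hyperplane, and deforms the polytope by replacing costs with reduced costs. Both methods stop at a point of squared norm at most $\varepsilon$. With $c_{\max}$ and $c_{\min}$ denoting the extreme entries of $C$, put

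$$R=c_{\max}-c_{\min},\qquad \eta=\sqrt\varepsilon,\qquad \rho=R/\eta .$$

For PSA, their Theorem 1 bounds the number of iterations by $1+\rho^2/\mu$. For PSDA, their Theorem 2 and Corollary 1 establish convergence and finite termination, without a rate.

Sliding without deformation has since been analyzed much further. It is a Newton method for a convex distance function, as is the LP-Newton method of Fujishige *et al.* (2009). Kitahara and Sukegawa (2019) combine the latter with bisection, and Li *et al.* (2026) prove that a polar version needs polynomially many exact projections. The inexact Newton theorem of Aravkin *et al.* (2019) gives about $\log_{2\mu}(2\rho)$ iterations on feasible problems when $\mu>1/2$. A fixed-point iteration of Deng *et al.* (2024) permits cruder accuracy, with a bound that depends on the size of the multipliers. These analyses concern one fixed function of $z$. They do not apply to PSDA, whose distance function changes at every iteration, and we know of no earlier complexity analysis of that algorithm.

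We show that the worst case of PSDA is exactly $\lceil\rho/\mu\rceil-1$ complete iterations when $\rho>2$ and the test for insufficient progress is switched off. The upper bound is short, and the main task is to show that it is attained. We then separate the effects of the two enhancements. With exact closest points, deformation alone raises the worst case from logarithmic order to order $\rho^{2/3}$. Rotation, with a suitable resolution of ties, raises it further to order $\rho$. Lastly, we give a modification that keeps both enhancements and needs only $O((1+\ln\rho)/\mu)$ iterations. This bound contains no condition number and includes the range $\mu\le1/2$. All counts refer to closest point iterations in exact arithmetic.

Section 2 states the algorithm and proves a quantitative convergence theorem. Section 3 shows that the iteration bound is exact, and Section 4 treats deformation without rotation. The modified algorithm is analyzed in Section 5, and Section 6 compares the results.

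## 2. Generic algorithm and its convergence.

For $\pi\in\mathbb R^{m+1}$, define

$$f_j(\pi)=c_j-\pi^tg_j,\qquad \phi(\pi)=\min_j f_j(\pi).$$

The dual of LP is to maximize $\phi$. At iteration $k$ the algorithm holds a vector $\pi^k$, the lower bound $z^k=\phi(\pi^k)$, and the deformed polytope

$$X^k=conv\{\nu_0^k,\dots,\nu_{n+1}^k\},\qquad \nu_j^k=(f_j(\pi^k)-z^k,\ g_j).$$

All points of $X^k$ have nonnegative first components.

**Closest Point Routine (CPR)**

*Input:* The points $\nu_j^k$, an accuracy $0<\mu\le1$, and a tolerance $\varepsilon$.

*Output:* Convex combination weights $\lambda^k$ and the point $\bar x^k=\sum_j\lambda_j^k\nu_j^k$, such that either $\|\bar x^k\|^2\le\varepsilon$ or

$$\min_j\,(\bar x^k)^t\nu_j^k\ge\mu\|\bar x^k\|^2.\tag{2.1}$$

We write

$$\bar x^k=(\alpha_k,r^k),\qquad r^k=G\lambda^k,\qquad \sigma_k=\|r^k\|,\qquad u_k=\|\bar x^k\|.$$

For $\mu=1$, condition (2.1) characterizes the closest point. It is then equivalent to requiring that every index in the support of $\lambda^k$ attain the minimum.

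A normal vector $\beta=(\beta_1,\beta_2)$ with first component $\beta_1>0$ satisfies

$$\beta^t\nu_j^k=\beta_1\big(f_j(\pi^k-\beta_2/\beta_1)-z^k\big).\tag{2.2}$$

The rotation procedure of Sherali *et al.* changes one component of $\beta_2$ at a time, keeping the hyperplane hinged at a fixed point $\nu^k_{j(k)}$. Using (2.2), their algorithm can therefore be stated as follows.

**Algorithm PSDA**

**Initialization.** Put $k=1$, $\pi^1=0$ and $z^1=c_{\min}$.

**Step 1 (CPR).** Apply CPR to $X^k$. If $u_k^2\le\varepsilon$, stop. Otherwise, if $\alpha_k=0$, stop: LP is infeasible. In the remaining case, put $p^k=-r^k/\alpha_k$ and select an index $j(k)$ minimizing $f_j(\pi^k+p^k)$.

**Step 2 (Rotation).** Starting at $\pi^k+p^k$, examine the coordinates in their natural order. If $f_{j(k)}$ depends on the current coordinate, move that coordinate in the direction that increases $f_{j(k)}$, for as long as $f_{j(k)}=\phi$. If the move is unbounded, stop: LP is infeasible. Call the final point $\pi^{k+1}$.

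**Step 3 (Deformation and sliding).** Put $z^{k+1}=\phi(\pi^{k+1})$. If $z^{k+1}>c_{\max}$, stop: LP is infeasible. Otherwise go to Step 1 with $k+1$ in place of $k$.

An iteration is *complete* if it returns to Step 1. Thus a run with $K$ complete iterations calls CPR $K+1$ times. The original algorithm also stops when the lower bound improves by less than a tolerance $\delta$; we take $\delta=0$. We also test the norm before the sign of $\alpha_k$, which does not affect the count.

For a complete iteration, put $\Delta_k=z^{k+1}-z^k$ and $T_k=u_k^2/\alpha_k$. Then

$$\Delta_k\ \ge\ \phi(\pi^k+p^k)-z^k\ \ge\ \mu T_k\ \ge\ \mu u_k .\tag{2.3}$$

By (2.2), the middle inequality is equivalent to (2.1). Apart from its last step, (2.3) is contained in inequality (5.3) of Sherali *et al.* Each output of CPR also provides an affine majorant of $\phi$:

$$\phi(\pi)\le\sum_j\lambda_j^kf_j(\pi)=z^k+\alpha_k-(r^k)^t(\pi-\pi^k).\tag{2.4}$$

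We use the theorem of Hoffman (1952): the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant, depending on the system, times the largest violation. Thus, if LP is feasible and $\Pi^*$ is the set of maximizers of $\phi$, there is an $H>0$ such that

$$\operatorname{dist}(\pi,\Pi^*)\le H\,(z^*-\phi(\pi))\quad\text{for all }\pi.\tag{2.5}$$

**Theorem 1** (Convergence theorem).

(a) *If $\varepsilon>0$ and $R>0$, then PSDA completes at most $\lceil\rho/\mu\rceil-1$ iterations.*

(b) *Suppose that LP is feasible and $\varepsilon\ge0$, and put $d_k=z^*-z^k$. Every complete iteration satisfies*

$$d_{k+1}\le\Big(1-\frac{\mu}{\sqrt{1+H^2d_k^2}}\Big)d_k .$$

*In an infinite run, therefore, $d_k\to0$ and $\limsup d_{k+1}/d_k\le1-\mu$. Moreover, the distances of $\pi^k$ and $\lambda^k$ from the dual and primal optimal sets are $O(d_k)$. If $\mu=1$, at most $1+\sqrt2HR$ iterations are complete, even when $\varepsilon=0$.*

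*Proof.* (a) Each complete iteration has $\Delta_k>\mu\eta$ by (2.3), and these increments add up to at most $R$.

(b) Evaluating (2.4) at the point of $\Pi^*$ nearest to $\pi^k$ gives

$$d_k\le\alpha_k+\sigma_kHd_k\le u_k\sqrt{1+H^2d_k^2}.$$

Together with (2.3), this proves the recursion. The estimate for $\pi^k$ is (2.5).

The polyhedron $\{\pi:\phi(\pi)\ge z^1\}$ is the sum of a polytope and the cone $\{h:h^tG\le0\}$. Hence there is a constant $H'$ with $(\pi^k)^tG\lambda^k\le H'\sigma_k$ for all $k$, and so

$$C\lambda^k-z^*\le C\lambda^k-z^k=\alpha_k+(\pi^k)^tr^k\le(1+H')u_k .$$

Since $\|G\lambda^k\|\le u_k\le d_k/\mu$, Hoffman's theorem gives the estimate for $\lambda^k$.

Finally, let $\mu=1$. An iteration with $d_k\ge1/H$ gains at least $1/(\sqrt2H)$, so there are at most $\sqrt2HR$ such iterations. If $d_k<1/H$, then $\sigma_k<1/H$. As (2.4) is an equality at $\tilde\pi=\pi^k+p^k$, evaluating it at the point of $\Pi^*$ nearest to $\tilde\pi$ gives

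$$z^*-\phi(\tilde\pi)\le\sigma_kH\,(z^*-\phi(\tilde\pi)).$$

Thus $z^{k+1}=z^*$, and by (2.3) no later iteration is complete. ∎

REMARK 1. For $\mu=1$, the point $\pi^k+p^k$ is a proximal step for $\phi$ with step size $1/\alpha_k$; see Rockafellar (1976). The last argument above is the usual one for finite termination at sharp optima (Ferris, 1991). Gu and Yang (2023) obtain tight residual bounds for proximal steps of prescribed sizes. Here the step size is itself an output of CPR.

## 3. Rotation of the separating hyperplane: the exact worst case.

A rotation never lowers the current bound. It may, however, move the dual solution far along an almost level direction, so that the next closest point step must undo part of the move. The following construction repeats this pattern.

**Theorem 2** (Exact iteration count). *Let $0<\mu\le1$, $\varepsilon>0$ and $R>2\sqrt\varepsilon$. Over all problems (1.2) with cost range $R$, all outputs permitted to CPR, and all permitted choices of $j(k)$, the largest number of complete iterations of PSDA is*

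$$\lceil\rho/\mu\rceil-1.$$

*It is attained by a feasible problem with $m=2$ and $n=5$. In the run that attains it, $j(k)$ is unique if $\mu<1$, and is the largest minimizing index if $\mu=1$.*

*Proof.* By Theorem 1(a), it suffices to construct a run with $K=\lceil\rho/\mu\rceil-1\ge2$ complete iterations. Choose $\zeta>\mu\eta$ and $\tau>0$ so that

$$K(\zeta+\tau^2/\zeta)<R.\tag{3.1}$$

In particular, $\zeta<R/2$.

*The problem.* For a large number $N$, put $\gamma=(1+1/N)\tau$ and $(\kappa_2,\kappa_3,\kappa_4,\kappa_5)=(-1,2,-1,1)$. Define

$$\begin{gathered}Q=N,\qquad b=(0,\gamma)^t,\qquad c=(0,\,0,\,-R,\,2\zeta-R,\,-R),\\ a_1=b/N,\qquad a_j=(-\kappa_jN,\ \kappa_j\tau-\gamma)^t\quad(2\le j\le5).\end{gathered}\tag{3.2}$$

The point $y=(N,0,0,0,0)^t$ is feasible, $c_{\min}=-R$ and $c_{\max}=0$. With

$$w=N\pi_1-\tau\pi_2,\qquad v=(N+1)\pi_3+R,$$

we have $f_5=-R+\gamma\pi_2+w-\pi_3$ and

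$$f_0-f_5=v-w,\quad f_2-f_5=R-2w,\quad f_3-f_5=w,\quad f_4-f_5=2(\zeta-w).\tag{3.3}$$

The other two functions are $f_1=-f_0/N$ and $f_6=(R-v)/(N+1)$.

All points visited after $\pi^1=0$ will have $0\le w,v\le\zeta$. At such points, both $f_1$ and $f_6$ exceed $f_5$ provided that

$$f_5<-\zeta/N.\tag{3.4}$$

We verify (3.4) at the end, and until then ignore these two functions.

We claim that iteration $k$ begins with $w=0$, $z^k=f_5(\pi^k)$ and $v=s$, where $s=R$ for $k=1$ and $s=0$ afterwards. This holds for $k=1$. Assume that it holds at iteration $k$. By (3.3), the first components of $\nu_0^k,\nu_2^k,\nu_4^k,\nu_5^k$ are $s,R,2\zeta,0$.

*The output of CPR.* For parameters $\alpha>0$ and $0<\zeta'\le\zeta$, put

$$\xi=\frac{\alpha\zeta'+\tau\gamma}{N^2+\tau^2},\qquad p=\Big(\frac{N\xi}{\alpha},\ \frac{\gamma-\tau\xi}{\alpha},\ \frac{\zeta-s}{N+1}\Big)^t.$$

Given a further parameter $\lambda_2$, let

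$$\lambda_0=\frac{1+\alpha p_3}{N+1},\qquad\lambda_4=\frac{1-\lambda_0-\xi}{2}-\lambda_2,\qquad\lambda_5=\frac{1-\lambda_0+\xi}{2},$$

and let $\lambda_1=\lambda_3=\lambda_6=0$. Substitution gives $e\lambda=1$ and $G\lambda=-\alpha p$. The first component of $\sum_j\lambda_j\nu_j^k$ equals $\alpha$ precisely when

$$\alpha=\zeta(1-\xi)-p_3(1+\alpha p_3)+(R-2\zeta)\lambda_2.\tag{3.5}$$

In that case these weights produce the step $p^k=p$. At $\pi^k+p$ we have $(w,v)=(\zeta',\zeta)$. Hence $f_5$ is minimal there, and

$$\phi(\pi^k+p)-z^k=\zeta'+\gamma p_2-p_3.\tag{3.6}$$

If $\mu=1$, take $\zeta'=\zeta$ and $\lambda_2=0$. Equation (3.5) is linear in $\alpha$, and its solution tends to $\zeta>\eta$ as $N\to\infty$. The weights are nonnegative for large $N$. By (3.3), the minimizing indices at $\pi^k+p$ are $0,4,5$. These carry all the weight, so we have found the closest point. The largest-index rule gives $j(k)=5$.

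If $\mu<1$, fix $\alpha$ and $\zeta'$, independently of $N$, with

$$\max\{\eta,\zeta\}<\alpha<\min\{R/2,\ \zeta/\mu\},\qquad \mu\alpha<\zeta'<\zeta,$$

and solve (3.5) for $\lambda_2$. As $N\to\infty$,

$$\lambda_2\to\frac{\alpha-\zeta}{R-2\zeta}\in(0,\tfrac12),\qquad p\to(0,\tau/\alpha,0)^t.$$

The weights are therefore nonnegative for large $N$. The quantity (3.6) tends to $\zeta'+\tau^2/\alpha$, whereas $\mu T_k$ tends to the smaller number $\mu(\alpha+\tau^2/\alpha)$. Thus (2.1) holds for large $N$. By (3.3), the only minimizing index is $5$.

In both cases $u_k\ge\alpha>\eta$, so the algorithm proceeds to Step 2.

*The rotation.* The gradient of $f_5$ is $(N,\tau/N,-1)$. The three moves can be read from (3.3).

1. The coordinate $\pi_1$ increases until $w=\zeta$, with a gain of $\zeta-\zeta'$.
2. The coordinate $\pi_2$ increases until $w=0$, with a gain of $\zeta/N$.
3. The coordinate $\pi_3$ decreases until $v=0$, with a gain of $\zeta/(N+1)$.

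This proves the claim for $k+1$, and shows that

$$\Delta_k=\zeta+\gamma p_2-p_3+\frac\zeta N+\frac{\zeta}{N+1}.\tag{3.7}$$

The parameters depend on $k$ only through $s\in\{0,R\}$, so one large $N$ serves for all iterations. The limit of (3.7) is at most $\zeta+\tau^2/\zeta$. By (3.1), the first $K$ increments total less than $R-\zeta/N$ for large $N$. Since $f_5$ never decreases along the run, (3.4) holds throughout, and all $K$ iterations are complete. ∎

**COROLLARY 1.** *For every integer $R\ge3$, there is a feasible problem with $m=2$, $n=5$ and rational data of encoding length $O(\log R)$ with the following property. If PSDA uses exact closest points, the largest-index rule and any $0\le\varepsilon\le1$, then its first $\lfloor R/3\rfloor$ iterations are complete, and $\|G\lambda^k\|>1$ in each of them.*

*Proof.* Use (3.2) with $\zeta=\zeta'=\tau=1$, $\lambda_2=0$ and $N=100R$. Then $|p_3|\le0.01$, and (3.5) becomes

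$$\alpha\Big(1+p_3^2+\frac1{N^2+1}\Big)=1-p_3-\frac{\gamma}{N^2+1}.$$

Hence $0.98\le\alpha\le1.02$ and $0<\xi<1/N$. The weights are nonnegative, and $\|G\lambda^k\|\ge\gamma-\xi>1$. By (3.7), $\Delta_k<2.1$. During $\lfloor R/3\rfloor$ iterations we therefore have $f_5\le-0.3R$, which implies (3.4). ∎

REMARK 2. The number of iterations of PSDA thus has no polynomial bound in the input length, even with exact closest points. For $\mu<1$, Theorem 2 concerns the specification (2.1). A particular routine may return better points than this specification demands.

## 4. Polytope deformation without rotation.

Let PSDA$_0$ denote the algorithm in which Step 2 is replaced by $\pi^{k+1}=\pi^k+p^k$. The length of each dual move is now $\sigma_k/\alpha_k$, so the majorant (2.4) from one iteration restricts all later ones. For given $\mu$, $R$ and $\varepsilon$, let $K_0$ be the largest number of complete iterations of PSDA$_0$ over all problems (1.2) and all outputs permitted to CPR.

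**Theorem 3** (Worst case of the deformation). *Let $\rho>1$.*

(a) *For every $0<\mu\le1$,*

$$\frac{\sqrt{1-\mu}}{\mu}\,\rho-1\ \le\ K_0\ \le\ \frac{\sqrt{1-\mu}}{\mu}\,\rho+6\Big(\frac\rho\mu\Big)^{2/3}.$$

(b) *If $\mu=1$, then $K_0<1+(\rho^2/2)^{1/3}$.*

(c) *Let $K\ge1$ be an integer with $(K+1)^2(2K+1+\ln K)<\rho^2$. There is a feasible problem with $m=1$ and $n=K+1$ on which both PSDA$_0$ and PSDA, using exact closest points, complete at least $K$ iterations, however ties are resolved.*

*In particular, for $\mu=1$ we have $K_0\sim(\rho^2/2)^{1/3}$ as $\rho\to\infty$.*

*Proof.* (a) *Upper bound.* Suppose that iterations $1,\dots,K$ are complete. Put $P=\rho/\mu$ and $q_i=\|p^i\|=\sigma_i/\alpha_i$. For this upper bound only, measure $\alpha_i,\sigma_i,u_i,T_i$ in units of $\eta$. Then

$$u_i>1,\qquad T_i=\alpha_i+\sigma_iq_i=u_i\sqrt{1+q_i^2},\qquad\sum_{i=1}^KT_i\le P.\tag{4.1}$$

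For an interval $B=\{k,\dots,l\}$ of indices, write $T(B)=\sum_{i\in B}T_i$. Evaluating (2.4) at $\pi^{l+1}$ and using (2.3), we obtain

$$\mu T(B)\le\alpha_k+\sigma_k\sum_{i\in B}q_i.\tag{4.2}$$

Let $J=\lceil P^{2/3}\rceil$, $\tau_0=\infty$, and $\tau_j=J\sqrt\mu/j$ for $1\le j\le J$. Assign a level to each index $i$ as follows.

- If $\tau_j<\sigma_i\le\tau_{j-1}$, its level is $j$.
- If $\sigma_i\le\sqrt\mu$ and $\alpha_i\le\sqrt J$, its level is $J+1$.
- If $\sigma_i\le\sqrt\mu$ and $\alpha_i>\sqrt J$, call it *exceptional* and give it level $1$.

By (4.1), at most $P/\sqrt J$ indices are exceptional.

Divide $1,\dots,K$ into consecutive blocks, beginning a new block whenever the level exceeds all earlier levels. The level of a block is that of its first index. There is at most one block of each level.

Consider a block $B$ of level $j\le J$, with first index $k$. Let $B'$ consist of its nonexceptional indices other than $k$. A nonexceptional $i\in B$ has $\sigma_i>\tau_j$, and hence $\tau_jq_i\le T_i-\alpha_i$. An exceptional one has $\tau_jq_i\le J/\alpha_i<\alpha_i\le T_i$.

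If $j\ge2$, then $k$ is nonexceptional and $\sigma_k\le\tau_{j-1}$. Multiplying (4.2) by $\tau_j/\tau_{j-1}=1-1/j$ gives

$$\mu(1-1/j)\,T(B)\le\alpha_k+\tau_j\sum_{i\in B}q_i\le T(B)-\sum_{i\in B'}\alpha_i .$$

Therefore $\sum_{i\in B'}\alpha_i\le(1-\mu+\mu/j)T(B)$. This also holds for $j=1$, since $\alpha_i\le T_i$. As $u_i^2=\alpha_iT_i$, the Cauchy–Schwarz inequality yields

$$|B'|\max\{1,\tau_j\}\le\sum_{i\in B'}u_i\le\sqrt{1-\mu+\mu/j}\;T(B).$$

Since $\max\{1,\tau_j\}^2\ge\tau_j$ and $\mu/(j\tau_j)\le1/J$, it follows that

$$|B'|\le\big(\sqrt{1-\mu}+1/\sqrt J\big)\,T(B).\tag{4.3}$$

Next let $B$ have level $J+1$, and put $T=T(B)$ and $S=\sum_{i\in B}q_i$. By (4.2), $\mu T\le\sqrt J+\sqrt\mu S$. Multiplying by $2T$ and using $2\sqrt\mu ST\le\mu T^2+S^2$, we get $S^2\ge\mu T^2-2\sqrt JT$. On the other hand, (4.1) and the triangle inequality for the vectors $(1,q_i)$ give $|B|^2+S^2\le T^2$. Hence

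$$|B|\le\sqrt{1-\mu}\;T(B)+(2P\sqrt J)^{1/2}.\tag{4.4}$$

Add (4.3) and (4.4) over the blocks, and include the exceptional indices and the at most $J$ omitted first indices. This gives

$$K\le\sqrt{1-\mu}\,P+J+\frac{2P}{\sqrt J}+(2P\sqrt J)^{1/2}\le\sqrt{1-\mu}\,P+6P^{2/3},$$

because $P^{2/3}\le J\le2P^{2/3}$.

*Lower bound.* We may assume that $\mu<1$. Let $K<\sqrt{1-\mu}\,\rho/\mu$ be a positive integer, and choose $u\in(\eta,R)$ with $K\mu u/\sqrt{1-\mu}<R$. For large $Q$, consider the feasible problem with

$$b=0,\qquad c=(-R,0),\qquad a_1=a_2=-(1+1/Q)\sqrt\mu\,u.$$

When $\pi_2=0$, we have $f_0=f_3=0$ and $f_2=f_1+R$. Suppose that $\pi_2^k=0$ and $z^k=f_1(\pi^k)\in[-R,0)$. Weights with $\lambda_0=1/(Q+1)$ and $\lambda_3=0$ then give

$$r^k=(-\sqrt\mu\,u,\ 0)^t,\qquad\alpha_k=-z^k/(Q+1)+R\lambda_2 .$$

For large $Q$, we can choose $\lambda_2\in[0,Q/(Q+1)]$ so that $\alpha_k=\sqrt{1-\mu}\,u$. Then $u_k=u>\eta$, the coordinate $\pi_2$ remains zero, and $f_1$ increases by

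$$(1+1/Q)\,\mu u/\sqrt{1-\mu}\ \ge\ \mu T_k .$$

For large $Q$, a total of $K$ such increases is less than $R$. Thus $f_1$ stays minimal, (2.1) holds each time, and $K$ iterations are complete.

(b) Here $\Delta_k=T_k$. Suppose that $K\ge2$ iterations are complete, and let $2\le k\le K$. Every index in the support of $\lambda^{k-1}$ minimizes $f_j(\pi^k)$, so $(0,r^{k-1})\in X^k$. Applying (2.1) to this point gives $u_k^2\le\sigma_k\sigma_{k-1}$. Consequently,

$$\frac1{u_k^2}-\frac1{\Delta_k^2}=\frac{\sigma_k^2}{u_k^4}\ \ge\ \frac1{\sigma_{k-1}^2}=\frac1{u_{k-1}^2-\alpha_{k-1}^2}\ \ge\ \frac1{u_{k-1}^2}+\frac1{\Delta_{k-1}^2}.$$

Sum these inequalities and use $u_1\le\Delta_1$. Since $\sum_k\Delta_k\le R$, convexity gives

$$\frac1\varepsilon>\frac1{u_K^2}\ge2\sum_{k=1}^{K-1}\frac1{\Delta_k^2}\ge\frac{2(K-1)^3}{R^2},$$

which is the stated bound.

(c) We first construct a run in the plane. Put $D=R/(K+1)$, and define

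$$q_1=1,\quad q_{k+1}=q_k+1/q_k,\qquad x_1=0,\quad x_{k+1}=x_k+q_k,\qquad \hat z_k=-R+(k-1)D.$$

Since $q_{k+1}^2=q_k^2+2+q_k^{-2}$, we have $q_k^2\ge k$, and then $q_K^2\le2K+\ln K$. Let

$$\ell_j(x)=\hat z_j+(D/q_j)(x-x_j)\quad(1\le j\le K+1),\qquad\ell_{K+2}=0.$$

The slopes decrease, and $\ell_j$ meets $\ell_{j+1}$ at $x_{j+1}$. Hence $\min_j\ell_j(x_k)=\hat z_k$ for $k\le K+1$. Write $\ell_j(x)=c_j-a_jx$, and note that $c_1=-R\le c_j\le0$.

For $k\le K$, let $Y^k$ be the convex hull of the points $(\ell_j(x_k)-\hat z_k,\ a_j)$. The point with $j=k+1$ is

$$\hat x^k=\frac{D}{1+q_k^2}\,(1,-q_k).$$

The inner product of $(1,-q_k)$ with the $j$th point is $\ell_j(x_{k+1})-\hat z_k\ge D$, with equality for $j=k+1$. Thus $\hat x^k$ is the closest point of $Y^k$ to the origin. Our hypothesis gives $\|\hat x^k\|^2=D^2/(1+q_k^2)>\varepsilon$.

Now take $b=0$ and the data $a_j,c_j$, $1\le j\le K+1$, in (1.1). The point $y=0$ is feasible, and $\ell_{K+2}$ corresponds to the slack column. We show by induction that the iterates of PSDA$_0$ satisfy

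$$\pi^k\to(x_k,0)^t,\qquad z^k\to\hat z_k,\qquad\bar x^k\to(\hat x^k,0)\qquad\text{as }Q\to\infty,$$

for $k\le K$. The first two limits hold for $k=1$.

Suppose that they hold for some $k$. The points $\nu_j^k$, $j\ge1$, converge to the generators of $Y^k$ with a last component $1$ appended, and $\nu_0^k/Q\to(0,0,-1)$. By giving weight $1/(Q+1)$ to $\nu_0^k$, we obtain points of $X^k$ converging to $(\hat x^k,0)$. Therefore $\limsup u_k\le\|\hat x^k\|$.

In particular, the last component $1-(Q+1)\lambda_0^k$ of $\bar x^k$ is bounded, so $\lambda_0^k=O(1/Q)$. Every limit point of $\bar x^k$ thus lies in $Y^k\times\mathbb R$ and has norm at most $\|\hat x^k\|$. It must equal $(\hat x^k,0)$. Hence $p^k\to(q_k,0)^t$ and $\Delta_k=T_k\to D$, which continues the induction. For large $Q$, the first $K$ iterations are complete.

Moreover, $(Q+1)\lambda_0^k\to1$. For large $Q$, therefore, both $f_0$ and some $f_j$ with $j\ge1$ are minimal at $\pi^k+p^k$. The function $f_0$ does not depend on $\pi_1$, and these two functions have slopes of opposite signs in $\pi_2$. No move along a single coordinate can increase $\phi$. Thus the rotation does nothing, whichever $j(k)$ is selected, and PSDA has the same run. ∎

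REMARK 3. An exact closest point is a permitted output for every $\mu$. Parts (a) and (c) therefore give

$$K_0=\Theta\big(\sqrt{1-\mu}\,\rho/\mu+\rho^{2/3}\big)$$

for $\rho\ge4$, with absolute constants. The order attained with exact closest points is retained precisely when $1-\mu=O(\rho^{-2/3})$ as $\rho\to\infty$.

## 5. Overall algorithm with dilation and its convergence.

In the preceding examples the dual solution travels a long way, while the metric used by CPR remains on its initial scale. We correct this by multiplying the constraint rows by the largest dual norm seen so far, whenever that norm exceeds one. We also retain the cheapest nearly feasible solution found.

**Algorithm PSDA$_+$**

**Initialization.** Put $k=1$, $\pi^1=0$, $z^1=c_{\min}$, $\theta_1=1$ and $U=+\infty$.

**Step 1 (CPR).** Apply CPR, with tolerance $\varepsilon/2$, to the points $(f_j(\pi^k)-z^k,\ \theta_kg_j)$. Write its output as $\bar x^k=(\alpha_k,\theta_kr^k)$, where $r^k=G\lambda^k$, and put $\sigma_k=\|r^k\|$.

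**Step 2 (Incumbent).** If $\sigma_k\le\eta$ and $C\lambda^k<U$, put $\hat\lambda=\lambda^k$ and $U=C\lambda^k$. If $U\le z^k+\eta$, stop and return $\hat\lambda$. Otherwise, if $\alpha_k=0$, stop: LP is infeasible.

**Step 3 (Rotation).** Put $p^k=-\theta_k^2r^k/\alpha_k$. Select any $\pi^{k+1}$ with $\phi(\pi^{k+1})\ge\phi(\pi^k+p^k)$. The rotation of PSDA, with its infeasibility test, is one possibility.

**Step 4 (Deformation, sliding and dilation).** Put $z^{k+1}=\phi(\pi^{k+1})$. If $z^{k+1}>c_{\max}$, stop: LP is infeasible. Otherwise put $\theta_{k+1}=\max\{\theta_k,\|\pi^{k+1}\|\}$ and go to Step 1 with $k+1$ in place of $k$.

**Theorem 4** (Overall convergence result). *Let $0<\mu\le1$, $\varepsilon>0$ and $\rho\ge1$. For all permitted choices in Steps 1 and 3, Algorithm PSDA$_+$ stops after at most*

$$\frac{14\ln\rho+6}{\mu}$$

*complete iterations. It either correctly declares LP infeasible, or returns convex combination weights $\hat\lambda$ such that*

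$$\|G\hat\lambda\|\le\sqrt\varepsilon,\qquad C\hat\lambda\le z^k+\sqrt\varepsilon,$$

*where $z^k=\phi(\pi^k)$ is a valid lower bound for LP.*

*Proof.* Since $\|\pi^k\|\le\theta_k$, we have

$$C\lambda^k-z^k=\alpha_k+(\pi^k)^tr^k\le\alpha_k+\theta_k\sigma_k\le\sqrt2\,\|\bar x^k\|.\tag{5.1}$$

Also $\sigma_k\le\|\bar x^k\|$. Thus the algorithm returns a solution whenever $\|\bar x^k\|^2\le\varepsilon/2$. Otherwise (2.1) holds for the dilated points. If then $\alpha_k=0$, we get $(r^k)^tg_j>0$ for all $j$, so LP is infeasible. The other infeasibility declarations follow from weak duality. The assertions about $\hat\lambda$ follow from Step 2.

Suppose that iterations $1,\dots,K$ are complete, so that $\sum_{k\le K}\Delta_k\le R$. The inner product of $\bar x^k$ with the $j$th dilated point is $\alpha_k(f_j(\pi^k+p^k)-z^k)$. Hence $\Delta_k\ge\mu(\alpha_k+\theta_k^2\sigma_k^2/\alpha_k)$, which implies

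$$\alpha_k\le\frac{\Delta_k}{\mu},\qquad\theta_k\sigma_k\le\frac{\Delta_k}{2\mu}.\tag{5.2}$$

We divide the complete iterations into three classes.

*Iterations with $\theta_k<\rho$.* These form an initial segment $1,\dots,K_1$. Define

$$M_k=\min_{i\le k}\{C\lambda^i-z^k+2\theta_k\sigma_i\}.$$

Dual feasibility gives $C\lambda^i-z^k\ge(\pi^k)^tr^i\ge-\theta_k\sigma_i$. A minimizing index $i$ therefore satisfies

$$\theta_k\sigma_i\le M_k,\qquad C\lambda^i-z^k\le M_k.\tag{5.3}$$

It follows that $M_k>\eta$, since otherwise Step 2 would have stopped the algorithm. By (5.1) and (5.2),

$$M_k\le\alpha_k+3\theta_k\sigma_k\le\frac{5\Delta_k}{2\mu}.\tag{5.4}$$

For $k<K_1$, put $\omega=\theta_{k+1}/\theta_k\ge1$. Use the same index $i$ to estimate $M_{k+1}$. From (5.3) and (5.4),

$$\begin{aligned}M_{k+1}&\le M_k-\Delta_k+2(\omega-1)M_k\\&\le(1-2\mu/5)\big(1+4(\omega-1)\big)M_k\ \le\ \exp(-2\mu/5)\,\omega^4M_k .\end{aligned}$$

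If $K_1\ge\lceil1/\mu\rceil$, some $k_0\le\lceil1/\mu\rceil$ has $\Delta_{k_0}\le\mu R$, and hence $M_{k_0}\le5R/2$. The product of the subsequent ratios $\omega$ is less than $\rho$. Thus

$$\eta<M_{K_1}\le\tfrac52R\,\rho^4\exp\big(-2\mu(K_1-k_0)/5\big).$$

In every case, therefore,

$$K_1\le\lceil1/\mu\rceil+\frac5{2\mu}\ln\frac{5\rho^5}{2}.$$

*Iterations with $\theta_k\ge\rho$ and $\sigma_k>\eta$.* By (5.2), each has $\Delta_k>2\mu R$. There are fewer than $1/(2\mu)$ of them.

*Iterations with $\theta_k\ge\rho$ and $\sigma_k\le\eta$.* Let $U_k$ be the value of $U$ after Step 2. The sequence $U_k-z^k$ is nonincreasing. In an iteration of this class, (5.1) and (5.2) give

$$\eta<U_k-z^k\le C\lambda^k-z^k\le\min\Big\{R,\ \frac{3\Delta_k}{2\mu}\Big\}.$$

Hence $U_{k+1}-z^{k+1}\le(1-2\mu/3)(U_k-z^k)$. There are at most $1+\frac3{2\mu}\ln\rho$ such iterations.

Adding the three counts and using $\frac52\ln\frac52<2.3$, we obtain

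$$K\le2+\frac{14\ln\rho+3.8}{\mu}\le\frac{14\ln\rho+6}{\mu}.\qquad∎$$

REMARK 4. Weighting the projection metric along the objective axis is an earlier idea. Li *et al.* (2026, Section 5) examine it for the LP-Newton method and attribute it to Fujishige. Contracting the gap between an incumbent and a lower bound is standard in level methods (Lemaréchal *et al.*, 1995). The additional ingredients here are the choice of weight from the dual iterates and the potential $M_k$, which controls the iterations while the metric changes.

REMARK 5. A logarithmic count is already available without deformation, either by bisection or, for $\mu>1/2$, by Newton's method. The Newton bound has a smaller constant when $\mu$ is close to $1$. Theorem 4 obtains logarithmic order with deformation, with arbitrary improving rotations, and for every $\mu>0$, while calling CPR only at valid lower bounds.

## 6. Summary and conclusions.

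Table 1 collects the results. Its last column evaluates the proved bounds and is not experimental.

**Table 1.** Worst-case numbers of complete iterations for $\rho>2$

| Algorithm | Worst case | $\mu=0.8$, $\rho=10^6$ |
|---|---|---|
| PSDA | exactly $\lceil\rho/\mu\rceil-1$ | 1,249,999 |
| PSDA$_0$ | $\sqrt{1-\mu}\,\rho/\mu+O((\rho/\mu)^{2/3})$ | between 559,000 and 629,000 |
| PSDA$_+$ | at most $(14\ln\rho+6)/\mu$ | at most 249 |

The lower bounds come from specially constructed problems, and they do not conflict with the small iteration counts that Sherali *et al.* observed on random data. They show that a better general guarantee requires a change in the algorithm, and Section 5 provides one. Dilation may make individual closest point problems harder, so its effect on running time remains to be tested. It also remains open whether some rule for selecting $j(k)$ reduces the worst case of PSDA with exact closest points from order $\rho$ to order $\rho^{2/3}$. By Theorem 3(c), no such rule can do better.
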